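# Exact Range-Based Least Squares Source Localization Is ∃ℝ-Complete in Variable Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beck, Stoica, and Li asked whether the range-based least squares (R-LS) estimate of a source position can be computed exactly and efficiently. We study this question for worst-case rational data in the bit model. When the dimension is part of the input, deciding whether the optimal value is strictly below a given number is complete for the existential theory of the reals (∃ℝ). In the same setting, recognizing an optimal point is complete for the complementary class, finding a point within unit distance of an optimal point is ∃ℝ-hard, and finding one within unit distance of any local minimizer is NP-hard. These results follow from a universality theorem: in high dimension, an R-LS criterion can reproduce a form of fixed even degree on a sphere with exponentially small error, and with an exact Taylor expansion of fixed order at four points. In the plane, locating the estimate to within unit distance is at least as hard as comparing the length of a polygonal path with an integer.**

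***Index Terms*—Existential theory of the reals, global optimality conditions, least squares, local minimizers, nonconvex, range measurements, source localization, sums of square roots.**

## I. Introduction

Given sensor positions $a_1,\ldots,a_m\in\mathbb R^n$ and measured ranges $r_i>0$, an R-LS estimate of the source position is a global minimizer of

$$f(x)=\sum_{i=1}^m\big(r_i-\|x-a_i\|\big)^2. \tag{1}$$

Under white Gaussian noise it is a maximum likelihood estimate. Beck, Stoica, and Li [1] showed that the squared-range variant of (1), called SR-LS, is solved globally by a search over one Lagrange multiplier. They also showed that the semidefinite relaxation of (1) in [2] can fail to be tight, and they ended by asking whether (1) itself admits an efficient exact solution.

Later work produced iterations that converge to stationary points [3], [4], conditions for strong convexity and bounds on the number of critical points [5], and tractable substitutes for the estimate [6], [7]. For the related sphere fitting problem in fixed dimension, the optimal value has an approximation scheme [8]. We know of no published classification of the exact problem (1). Realizing a *network* with prescribed distances is ∃ℝ-complete [9], but that hardness already occurs at zero residual. For a single source, the zero-residual question reduces to linear algebra.

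In Section II we prove that the R-LS criterion can imitate a given form on the unit sphere. Approximation alone cannot give ∃ℝ-hardness, because the gaps to be detected are doubly exponentially small. We therefore also match Taylor coefficients exactly, using rational sensors and positive rational ranges. Pairing each sensor with its inverse in the sphere then transfers the sign of the minimum from the sphere to the whole space without error.

In Section III we let the dimension be part of the input. We show that the exact R-LS problem, with a strict threshold, is ∃ℝ-complete. Consequently, unless ∃ℝ is closed under complement, R-LS has neither optimality conditions of the SR-LS type nor an efficiently constructible exact semidefinite reformulation. We also show that coming close to even a local minimizer is NP-hard. In Section IV we turn to the plane and reduce the Euclidean sum-of-square-roots problem to the location of the estimate. All these results concern worst-case data. Our instances do not have small measurement errors.

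*Notation:* All data are rational and written in binary. The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP, and ∀ℝ is the class of its complements. A search problem is *hard* for a class if one call to it suffices to decide any problem of the class in polynomial time.

The unit sphere of $\mathbb R^n$ is $S$. We put $\mathcal E=\{\pm e_1,\pm e_2\}$, where $e_i$ are the coordinate vectors, and

$$\Delta(u)=\operatorname{dist}(u,\mathcal E),\qquad \eta=2^{-n}.$$

A *form* is a homogeneous polynomial, and $\|P\|_1$ is the sum of the absolute values of its coefficients. For a function $\phi$ on $S$, $\nabla\phi$ and $\nabla^2\phi$ denote the spherical gradient and Hessian, and $\nabla^0\phi=\phi$. Along a curve $u(\theta)$ in $S$,

$$\phi'=\nabla\phi^Tu',\qquad \phi''=u'^T\nabla^2\phi\,u'+\nabla\phi^Tu''. \tag{2}$$

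In Sections II and III, $k\ge2$ is a fixed integer. Implied constants may depend on $k$, and $n$ exceeds a constant that depends on $k$.

## II. Range Measurements That Realize a Given Form

### A. Weights and Rational Distances

The ranges can serve as arbitrary positive weights.

*Lemma 2.1:* Let $a_1,\ldots,a_m$ be rational vectors with sum zero, and let $M,v_1,\ldots,v_m$ be positive rationals. If $r_i=mv_i/M$, then $(M/m)f(x)$ differs by a rational constant from

$$M\|x\|^2-2\sum_i v_i\|x-a_i\|.$$

*Proof:* Expand the squares in (1). The term linear in $x$ vanishes. ∎

To match Taylor coefficients with rational data, we need sensors at rational distances from five given points.

*Lemma 2.2:* Let $z\in\mathbb Q^n$ with $\|z\|\le1/8$, and let $0<\xi\le1/100$ be rational. Suppose that their bit lengths are bounded by a fixed polynomial in $n$. For large $n$, one can compute in polynomial time a nonzero $a\in\mathbb Q^n$ such that $\|a-z\|\le3\sqrt\xi$ and the numbers $\|a\|$ and $\|a-e\|$, $e\in\mathcal E$, are rational.

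*Proof:* Choose a rational $t>0$ with $4\xi\le t^2-\|z\|^2\le5\xi$. The circle $\alpha^2+\beta^2=2(1+t^2)$ contains $(1+t,1-t)$, so it has a rational parametrization. On this circle, $\tau=(\alpha^2-\beta^2)/4$ takes every value in $[-1/2,1/2]$, and

$$1+t^2+2\tau=\alpha^2,\qquad 1+t^2-2\tau=\beta^2.$$

We can thus compute rationals $\tau_1,\tau_2$ within $\xi$ of $z_1,z_2$ such that all four numbers $1+t^2\pm2\tau_i$ are rational squares.

Let $z'$ consist of the last $n-2$ coordinates of $z$, and put $\nu=t^2-\tau_1^2-\tau_2^2$. Then $0<\nu-\|z'\|^2\le6\xi$. Write $\nu=N/N_1^2$ with integers $N,N_1$. Subtracting the largest possible square from $N$ leaves at most $2\sqrt N$. Repeating this step expresses $\nu$ as a sum of $O(\log n)$ rational squares.

Hence we obtain $v\in\mathbb Q^{n-2}$ with $\|v\|^2=\nu$, and we may assume $v^Tz'\le0$. The reflection of $v$ in the hyperplane orthogonal to $w=v-z'$ is

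$$v'=z'-(\nu-\|z'\|^2)\,w/\|w\|^2.$$

Since $\|w\|\ge\sqrt\nu$, we have $\|v'-z'\|\le\sqrt{6\xi}$. The vector $a=(\tau_1,\tau_2,v')$ has norm $t$ and all the required properties. ∎

### B. Sums of Distances on the Sphere

*Lemma 2.3:* Let $p$ be a form of degree $2k$ in $n$ variables, with integer coefficients of absolute value at most $2^n$. In polynomial time one can compute a function

$$h(u)=c-\sum_j w_j\|u-a_j\| \tag{3}$$

such that

$$\|\nabla^l(h-p)(u)\|\le\eta\,\Delta(u)^{k-l}\qquad(u\in S,\ l=0,1,2). \tag{4}$$

Here $c$, $w_j$, $a_j$ and $\|a_j\|$ are rational, $w_j>0$, $0<\|a_j\|\le1/4$, and the $a_j$ occur in opposite pairs.

*Proof:* *Step 1: A cubature rule.* We compute $n^{O(1)}$ rational points $b_j$ and positive rational weights $\omega_j$ that integrate all polynomials of degree at most $4k$ exactly against the standard Gaussian measure.

In one dimension, a nonzero nonnegative polynomial has positive Gaussian mean. The Gaussian moment vector is therefore interior to the convex hull of the curve $(t,\ldots,t^{4k})$. It is thus a rational convex combination of finitely many rational points of this curve. Fix such a rule.

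Now add one coordinate at a time, as in [10]. Take the product of the current rule with the one-dimensional rule, and replace its weights by a basic feasible solution of the moment equations. This keeps both the support size and the bit lengths polynomial. All coordinates of the final points lie in a fixed finite set, so $\|b_j\|=O(\sqrt n)$.

*Step 2: Changing one moment.* For a form $P=\sum_\alpha P_\alpha u^\alpha$ of degree $2k$, let

$$H_P(b)=\sum_\alpha P_\alpha\prod_i \mathrm{He}_{\alpha_i}(b^{(i)}),$$

where $\mathrm{He}_l$ are the probabilists' Hermite polynomials and $b^{(i)}$ are the coordinates of $b$. The Gaussian mean of $H_P(b)e^{b^Tu}$ is $P(u)e^{\|u\|^2/2}$. Therefore

$$\sum_j\omega_jH_P(b_j)(b_j^Tu)^l=\begin{cases}0,&l<2k,\\(2k)!\,P(u),&l=2k.\end{cases}$$

Since $|H_P(b_j)|=O(\|P\|_1)$, we can choose a rational $\epsilon>0$ of polynomial bit length such that

$$\omega_j(P):=\omega_j\big(1+\epsilon H_P(b_j)\big)\in[\omega_j/2,\,3\omega_j/2]\quad\text{whenever }\|P-p\|_1\le1.$$

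Write

$$\varphi(s)=\tfrac12\big(\sqrt{1-s}+\sqrt{1+s}\big)=\sum_{l\ge0}\gamma_ls^{2l},$$

and let $\varphi_k$ be the sum of the terms with $l\le k$. The $\gamma_l$ are rational, and negative for $l\ge1$. For rational $\delta>0$ and $u\in S$, we obtain

$$\sum_j\omega_j(P)\varphi_k(\delta b_j^Tu)=c_0-\kappa P(u),\qquad \kappa=\epsilon|\gamma_k|(2k)!\,\delta^{2k}. \tag{5}$$

The rational number $c_0$ is independent of $P$ and $u$, because Gaussian moments are rotation invariant.

*Step 3: Placing the sensors.* For $u\in S$,

$$\tfrac12\big(\|u-a\|+\|u+a\|\big)=\sqrt{1+\|a\|^2}\;\varphi\!\left(\frac{2a^Tu}{1+\|a\|^2}\right). \tag{6}$$

Let $\delta$ be small. By Lemma 2.2, choose $a_j$ with the five rational distances such that $2a_j/(1+\|a_j\|^2)$ is within $\delta^{2k+2}$ of $\delta b_j$ and $\|a_j\|\le1/4$. Choose a rational $\sigma_j$ within $\delta^{2k+2}$ of $(1+\|a_j\|^2)^{-1/2}$. Define

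$$h_P(u)=\frac1\kappa\Big[c_0-\sum_j\omega_j(P)\,\sigma_j\,\frac{\|u-a_j\|+\|u+a_j\|}{2}\Big].$$

By (5) and (6), $h_P=P+E_P$ on $S$, where

$$E_P(u)=\frac1\kappa\sum_j\omega_j(P)\Big[\varphi_k(\delta b_j^Tu)-\sigma_j\sqrt{1+\|a_j\|^2}\;\varphi\Big(\frac{2a_j^Tu}{1+\|a_j\|^2}\Big)\Big].$$

The function $E_P$ is even in $u$, affine in $P$, and holomorphic on the complex ball of radius 2. On that ball each bracket is $O((\delta\sqrt n)^{2k+2})$. Thus $|E_P|=O(n^{k+1}\delta^2/\epsilon)$ when $\|P-p\|_1\le1$. Fix $\delta$, of polynomial bit length, so that this bound is at most $4^{-n}$.

*Step 4: Exact correction.* For a smooth function $\phi$ on $S$, take the Taylor polynomial of degree $k-1$ at $y=0$ of

$$(1+\|y\|^2)^k\,\phi\Big((1,y)\big/\sqrt{1+\|y\|^2}\Big).$$

Homogenize it to degree $2k$ with the variable $u_1$, and call the result $T_1\phi$. Define $T_2\phi$ in the same way at $e_2$, and let $T=T_1+T_2$.

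Every monomial of $T_i\phi$ is divisible by $u_i^{k+1}$. No monomial of degree $2k$ has this property for both $i=1$ and $i=2$. It follows that $T$ is the identity on the span $\mathcal Q$ of these monomials. It also follows that $T\phi=0$ exactly when the derivatives of $\phi$ of order less than $k$ vanish at $e_1$ and $e_2$.

Consider the affine map $Q\mapsto-TE_{p+Q}$ on $\mathcal Q$. Its coefficients are rational and computable in polynomial time. Indeed, $E_P=h_P-P$ on $S$, and every square root in $h_P$ has a nonzero rational value at $e_1$ and $e_2$.

By Cauchy's estimates, this map sends the unit ball of $\mathcal Q$ into the ball of radius $n^{O(1)}4^{-n}$. It is therefore a contraction. Its fixed point $Q$ is the rational solution of a nonsingular linear system, and $\|Q\|_1\le n^{O(1)}4^{-n}$.

Set $h=h_{p+Q}$, which has the form (3). On $S$ we have $h-p=Q+E_{p+Q}$, so $T(h-p)=0$. By evenness, the derivatives of $h-p$ of order less than $k$ vanish at all four points of $\mathcal E$. Its spherical derivatives of order $k$ are bounded by $n^{O(1)}4^{-n}$, again by Cauchy's estimates. Integration along a great circle from the nearest point of $\mathcal E$ gives (4). ∎

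### C. From the Sphere to the Whole Space

A heavily weighted sensor at the origin keeps the minimizers near $S$. In general it allows a small radial displacement, which would spoil the exactness just obtained. The classical inversion $a^*=a/\|a\|^2$ makes this displacement proportional to $h$ itself.

*Theorem 2.1 (Universality):* Fix $k\ge2$. Let $n$ be sufficiently large, and let $p$ be a form of degree $2k$ in $n$ variables with integer coefficients of absolute value at most $2^n$. In polynomial time one can compute an R-LS instance in $\mathbb R^n$ and rationals $c_1>0$, $c_2$ such that $g=c_1f-c_2$ and its restriction $h$ to $S$ have the following properties.

i) The estimate (4) holds.

ii) $g(\rho u)\ge\frac32\min\{h(u),0\}$ for all $\rho\ge0$ and $u\in S$.

iii) Every local minimizer of $f$ has the form $\rho u$ with $u\in S$ and

$$|\rho-1|\le\eta\min\{1,|h(u)|\},\qquad \|\nabla h(u)\|\le\eta h(u)^2,\qquad \nabla^2h(u)\succeq-\eta h(u)^2I.$$

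*Proof:* Take $h$ from Lemma 2.3 and let $W=1+|c|+\sum_jw_j$. Let $M$ be a sufficiently large constant multiple of $2^nW$. Define

$$K(x)=\frac12\Big[c(1+\|x\|)-\sum_jw_j\big(\|x-a_j\|+\|a_j\|\,\|x-a_j^*\|\big)\Big],$$

$$g(x)=M(\|x\|-1)^2+K(x).$$

The sensors $0,a_j,a_j^*$ sum to zero, and each distance enters $g$ with a negative rational coefficient. Lemma 2.1 therefore supplies the R-LS instance.

We have $\|a\|\,\|x-a^*\|=(\|a\|^2\|x\|^2-2a^Tx+1)^{1/2}$. At $x=u\in S$ this equals $\|u-a\|$. The radial derivatives of this function and of $\|x-a\|$ at $u$ add up to

$$\frac{(\|a\|^2-a^Tu)+(1-a^Tu)}{\|u-a\|}=\|u-a\|.$$

Thus, on $S$, $K$ equals $h$ and has radial derivative $h/2$. This proves i). Taylor's formula now gives

$$g(\rho u)=(\rho-1)^2\big(M+R(\rho,u)\big)+\tfrac12(1+\rho)h(u),\qquad \tfrac12\le\rho\le2. \tag{7}$$

All sensors are at distance at least $1/4$ from this shell. Hence $R$ and its first two derivatives are $O(W)$.

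Equation (7) gives ii) inside the shell. The function $K$ is $W$-Lipschitz and $|h|\le2W$, so outside the shell

$$g(\rho u)\ge M(\rho-1)^2-W|\rho-1|-2W>0.$$

Finally, let $\rho u$ be a local minimizer. If $2M|\rho-1|>W$, a radial move toward $S$ decreases $g$. Hence $|\rho-1|\le W/(2M)\le\eta$. Differentiating (7) in $\rho$ gives

$$(\rho-1)\big(2M+O(W)\big)=-h(u)/2,$$

so $|\rho-1|\le|h(u)|/M$. With $\rho$ fixed, $u$ is a local minimizer on $S$ of

$$h+\frac{2(\rho-1)^2}{1+\rho}R(\rho,\cdot).$$

The first two derivatives of the second summand are $O(Wh(u)^2/M^2)$. The first- and second-order necessary conditions yield the rest of iii). ∎

## III. Source Localization in Variable Dimension

### A. Global Minimizers

We use two published facts.

- **(F1)** It is ∃ℝ-complete to decide whether a system of equations of the types $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$ [11].
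- **(F2)** Consider a quartic form in $\nu\ge2$ variables with integer coefficients bounded by $H\ge2\nu+2$. If its minimum on the unit sphere is nonzero, then that minimum has absolute value at least $(16\cdot4^\nu H)^{-\nu8^\nu}$. This is a special case of the main theorem of [12].

The next lemma turns equations into a strict inequality by repeated squaring. This device is standard; see in particular [13]. For a quartic form $A$, let $\operatorname{neg}(A)=\max\{0,-\min_{\|y\|=1}A(y)\}$. Adding unused variables does not change this number.

*Lemma 3.1:* From a system as in (F1), one can compute in polynomial time two integer quartic forms $A,B$ for which $\alpha=\operatorname{neg}(A)$ and $\beta=\operatorname{neg}(B)$ satisfy:

- $\alpha\le10^{-4}$ and $0<\beta\le10^{-4}$;
- $\alpha\ge8\beta$ if the system is solvable;
- $\alpha=0$ otherwise.

*Proof:* Introduce variables $t_0$ and $x_i'$. Replace the equations by the quadratic forms $t_0(x_i-t_0)$, $t_0(x_i+x_j-x_l)$ and $x_ix_j-t_0^2$. For every $i$, add the form $(2x_i-t_0)(2t_0-x_i)-x_i'^2$. Let $G$ be the sum of the squares of all these forms.

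The only zero of $G$ with $t_0=0$ is the origin. A zero with $t_0=1$ exists exactly when the system is solvable. By (F2), we can compute a polynomially bounded $N\ge4$ such that $G\ge2^{-2^N}t_0^4$ whenever the system is unsolvable.

Define

$$C_N(t_0,\ldots,t_N)=\sum_{j=0}^{N-1}(4t_0t_{j+1}-t_j^2)^2+t_N^4-t_0^2t_N^2.$$

The choice $t_0=1$, $t_{j+1}=t_j^2/4$ makes $C_N$ negative. We claim that

$$C_N\ge-2^{-2^N}t_0^4. \tag{8}$$

This is clear if $t_0=0$. Suppose that $t_0=1$ and $C_N<0$, and put $\tau=|t_N|$. Then $0<\tau<1$ and $|4t_{j+1}-t_j^2|<\tau$. Thus $|t_{j+1}|\le\frac12\max\{t_j^2,\tau\}$, and induction gives

$$|t_j|\le\max\{2^{1-2^j},\tau/2\}.$$

Taking $j=N$ yields $\tau\le2^{1-2^N}$. Since $C_N\ge-\tau^2$, (8) follows.

Let $A=G+C_N$. By (8), $\alpha\le2^{-16}$, and $\alpha>0$ exactly when the system is solvable. Applying (F2) to $A$, compute a polynomially bounded $N'\ge4$ such that $\alpha>0$ implies $\alpha\ge2^{-2^{N'}}$. The form $B=C_{N'+1}$ then has the required properties. ∎

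*Theorem 3.1:* For R-LS instances with rational sensors, positive rational ranges, and dimension part of the input, the following hold.

i) Deciding whether $\min f<t$, for a given rational $t$, is ∃ℝ-complete.

ii) Deciding whether a given rational point is a global minimizer of $f$ is ∀ℝ-complete.

iii) Finding a point within distance 1 of a global minimizer of $f$ is ∃ℝ-hard.

*Proof:* Membership in i) and ii) follows by introducing variables $d_i\ge0$ with $d_i^2=\|x-a_i\|^2$, and likewise for the distances from the given point.

For hardness, take $A,B$ from Lemma 3.1 as forms in a common vector $y$. Write $u=(s_1,s_2,y)$ and $\Theta=s_1^2s_2^2+\|y\|^6$. Multiplying terms by powers of $\|u\|^2$ gives a form $p$ of degree 12 with

$$p=\Theta+s_1^2A(y)+s_2^2B(y)\quad\text{on }S.$$

Append unused variables to $y$ until Theorem 2.1 applies with $k=6$.

If $|s_1|\ge|s_2|$, then $\Delta^2\le2(s_2^2+\|y\|^2)$ and $s_2^2\le2s_1^2s_2^2+\|y\|^2$. By symmetry, everywhere on $S$,

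$$\Delta^2\le4(s_1^2s_2^2+\|y\|^2),\qquad \Delta^6\le256\,\Theta. \tag{9}$$

Hence (4) gives

$$\tfrac12\Theta+s_1^2A+s_2^2B\le h\le\tfrac32\Theta+s_1^2A+s_2^2B. \tag{10}$$

For i) and ii), carry out this construction with $B$ replaced by 0. We have $g(e_1)=0$, so $f(e_1)=c_2/c_1$ is rational. If the system is unsolvable, then $h\ge0$. By Theorem 2.1 ii), $g\ge0$, and $e_1$ is a global minimizer. If the system is solvable, choose a unit vector $\hat y$ with $A(\hat y)<0$. By (10),

$$h\big(\sqrt{1-\tau^2},0,\tau\hat y\big)<0$$

for small $\tau>0$. Thus $\min f<f(e_1)$ exactly when the system is solvable. This proves i) and ii).

For iii), retain $B$ and put $\gamma=\max\{\alpha,\beta\}$. If $\gamma=\alpha$, take $s_2=0$ and $\|y\|^2=\gamma/4$, with $y$ in a minimizing direction of $A$. If $\gamma=\beta$, exchange the roles of the two forms and of $s_1,s_2$. In both cases (10) gives

$$\min h\le\frac{3\gamma^3}{128}-\frac34\cdot\frac{\gamma^3}{16}=-\frac{3\gamma^3}{128}.$$

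By Theorem 2.1 ii), every global minimizer $\rho u$ therefore satisfies

$$h(u)\le-\gamma^3/64. \tag{11}$$

In particular, $\Theta\le2\gamma\|y\|^4$ by (10). It follows that $\|y\|^2\le2\gamma$ and $s_1^2s_2^2\le8\gamma^3$. By (9), $\Delta(u)\le0.03$.

Suppose that the system is solvable and that $u$ is within $0.03$ of $\pm e_2$. Then $s_2^2\ge1/2$, so $\frac12s_1^2s_2^2+s_1^2A\ge0$. Consequently

$$h(u)\ge\tfrac12\|y\|^6-\beta\|y\|^4\ge-\beta^3\ge-\gamma^3/512,$$

contrary to (11). If the system is unsolvable and $u$ is within $0.03$ of $\pm e_1$, the same argument gives $h(u)\ge-\alpha^3=0$, again a contradiction.

Since $|\rho-1|\le\eta$, all global minimizers lie within $0.04$ of $\pm e_1$ in the solvable case, and within $0.04$ of $\pm e_2$ otherwise. Multiply all sensors and ranges by 4. A point $x$ within distance 1 of a global minimizer then satisfies $|x_1|>|x_2|$ exactly when the system is solvable. ∎

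For SR-LS, global optimality is equivalent to the existence of a multiplier satisfying polynomial equations and a linear matrix inequality [1]. Suppose that R-LS had such a characterization, constructible in polynomial time and with polynomially many real multipliers. Then the problem in ii) would belong to ∃ℝ, and so ∃ℝ = ∀ℝ.

The same equality would follow if one could construct in polynomial time a rational semidefinite program with optimal value $\min f$. Indeed, Ramana's dual [14] has polynomial size and attains the primal value whenever that value is finite. Its solutions would supply the multipliers.

### B. Local Minimizers

The function $f$ is coercive, so local minimizers always exist. We now show that they are nevertheless hard to approach. The scheme of the reduction comes from the work of Ahmadi and Zhang on quadratic programs over polytopes [15]. The quartic form is a regularized Motzkin–Straus form, as in [16].

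*Theorem 3.2:* For R-LS instances with rational sensors, positive rational ranges, and dimension part of the input, finding a point within distance 1 of some local minimizer of $f$ is NP-hard.

*Proof:* We decide whether a graph on $n-1$ vertices has an independent set of size $\ell$, where $1\le\ell<n$. Let $\Gamma$ be the identity plus twice the adjacency matrix. For $y\in\mathbb R^{n-1}$, put

$$A_0(y)=\sum_{i,j}\Gamma_{ij}y_i^2y_j^2,\qquad A(y)=(2\ell-1)A_0(y)-2\|y\|^4.$$

Then $|A(y)|\le4n\|y\|^4$. Write $u=(s,y)$, and apply Theorem 2.1 with $k=6$ to

$$p=A(y)\|u\|^8+40n\|y\|^6\|u\|^6.$$

Let $\rho u$ be a local minimizer, and put $\tau=\|y\|$. We have $\Delta(u)\le\sqrt2\,\tau$ and $|h(u)|=O(n\tau^4)$. Parts i) and iii) of Theorem 2.1 give

$$\|\nabla p(u)\|\le\eta_1\tau^5,\qquad \nabla^2p(u)\succeq-\eta_1\tau^4I,\qquad \eta_1=O(n^22^{-n}). \tag{12}$$

We claim that if $\tau>0$, then the graph has an independent set of size $\ell$ and $\tau\ge1/(12n)$.

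Write $y=\tau\hat y$, $\tau=\sin\theta$ with $0<\theta\le\pi/2$, and $\lambda=A(\hat y)$. Along the great circle on which $\hat y$ is fixed,

$$p'=(4\lambda+240n\tau^2)\tau^3\cos\theta,\qquad p''=-(4\lambda+240n\tau^2)\tau^4+O(n\cos^2\theta).$$

If $\tau^2\ge1/2$, the expression in parentheses is at least $104n$. The first inequality in (12) then gives $\cos\theta\le\eta_1$, and the second is violated. Hence $\tau^2<1/2$. The first inequality now gives $|4\lambda+240n\tau^2|\le2\eta_1\tau^2$, so

$$-61n\tau^2\le\lambda<0. \tag{13}$$

Next, rotate $y$ in the plane of the coordinates $i,j$. The resulting curve has speed and acceleration at most $\tau$. By (2) and (12), the derivatives of $A_0(\hat y)$ satisfy $|A_0'|\le\eta_1$ and $A_0''\ge-\eta_1$. Put

$$z_l=\hat y_l^2,\qquad \xi=\hat y_i\hat y_j,\qquad \mu=(\Gamma z)_i-(\Gamma z)_j.$$

Direct differentiation gives

$$A_0'=-4\xi\mu,\qquad A_0''=4(z_j-z_i)\mu+16(1-\Gamma_{ij})\xi^2.$$

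If $ij$ is an edge, then $16\xi^2\le4|\mu|+\eta_1$. Multiplication by $|\xi|$ gives $16|\xi|^3\le2\eta_1$. Therefore the set

$$J=\{i:z_i>\eta_1^{1/3}\}$$

is independent. It is nonempty because $\sum_i z_i=1$.

For $i,j\in J$ we have $|\mu|\le\eta_1^{2/3}$ and $(\Gamma z)_i=z_i+O(n\eta_1^{1/3})$. It follows that $z_i=1/|J|+O(n\eta_1^{1/3})$ on $J$, and hence

$$\lambda=\frac{2\ell-1-2|J|}{|J|}+o(1/n).$$

The numerator is an odd integer. Since $\lambda<0$, we conclude that $|J|\ge\ell$ and $\lambda\le-1/(2n)$. Together with (13), this proves the claim.

If the graph has no independent set of size $\ell$, every local minimizer thus lies on the first coordinate axis.

If it has one, the normalized indicator vector of that set gives $A=-1/\ell$. By (4), $h$ takes negative values arbitrarily near $\pm e_1$, while $h(\pm e_1)=0$. These two points are then not local minimizers. By Theorem 2.1 iii), they are the only candidates with $\tau=0$. Every local minimizer is therefore at distance at least $1/(13n)$ from the axis.

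Multiply all sensors and ranges by $40n$. A point within distance 1 of a local minimizer is then at distance at most 1 from the axis in the first case, and more than 2 in the second. ∎

## IV. Source Localization in the Plane

The preceding reductions need a growing dimension. In the plane there is a different obstacle. Consider the following problem:

> **(EL)** Given nonzero vectors $v_1,\ldots,v_N\in\mathbb Z^2$ and an integer $L$, decide whether $\sum_j\|v_j\|>L$.

This is the Euclidean case of the sum-of-square-roots problem, which arose in the study of the traveling salesman problem [17]; see also [18]. To our knowledge, no polynomial-time algorithm for it is known.

*Theorem 4.1:* From an instance of (EL), one can compute in polynomial time a planar R-LS instance with rational sensors and positive rational ranges that has the following property. Its unique global minimizer is $e_1$ if $\sum_j\|v_j\|>L$, and $-e_1$ if $\sum_j\|v_j\|<L$.

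Consequently, if a point within distance 1 of a planar R-LS estimate can always be found in polynomial time, then (EL) is in P.

*Proof:* Let $b_\pm=(0,\pm3/4)$ and

$$g_0(x)=\|x\|^2-\tfrac54\big(\|x-b_+\|+\|x-b_-\|\big).$$

Up to a constant, $g_0$ equals $\frac12\sum_\pm(\|x-b_\pm\|-5/4)^2$. Its global minimizers are $\pm e_1$, and its Hessian is positive definite at both.

There is an absolute constant $\lambda_0\in(0,1)$ with the following property. Let $\psi=\sum_iq_i\|x-a_i\|$, where $\sum_i|q_i|\le\lambda_0$ and every $a_i$ is at distance at least $1/2$ from $\pm e_1$. If the gradient of $\psi$ vanishes at $\pm e_1$, then every global minimizer of $g_0-\psi$ is one of these two points.

To see this, fix small discs about $\pm e_1$ on which $g_0$ is strongly convex. The Hessian of $\psi$ is $O(\lambda_0)$ there, so $g_0-\psi$ remains strictly convex on each disc. Outside the discs, $g_0(x)-g_0(e_1)$ is at least a positive constant times $\|x-e_1\|$, whereas $\psi$ is $\lambda_0$-Lipschitz.

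We now encode one length. By permuting coordinates and changing signs, write $v=(\xi,\zeta)$ with $\zeta\ge|\xi|$ and $\zeta>0$. Put

$$t_+=\frac6{4\zeta-3\xi},\qquad t_-=-\frac6{4\zeta+3\xi}.$$

Place sensors at $e_1+t_\pm v$ and at their mirror images in the first axis. Let $\psi_v$ be the sum of the four distance functions, divided by $2(t_+-t_-)$.

The points $e_1+t_\pm v$ lie on opposite sides of $e_1$, at distance at least $6/7$. Hence $\psi_v(e_1)=\|v\|$, and the gradient of $\psi_v$ vanishes at $e_1$. They also lie on the lines of slope $\pm3/4$ through $-e_1$. Their distances from $-e_1$ are therefore the rational numbers $\frac53|t_\pm|\zeta\ge10/7$. Thus the value and gradient of $\psi_v$ at $-e_1$ are rational.

Add sensors at $(\pm\frac12,0)$ and $(\pm2,0)$. Add two more rational points of the first axis, outside $[-2,2]$, so that all sensors sum to zero. Let $\psi$ be $\sum_j\psi_{v_j}$ plus these six distance functions. All functions used are even in $x_2$, so we only need to adjust

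$$\Lambda(\psi)=\big(\partial_1\psi(e_1),\ \partial_1\psi(-e_1),\ \psi(e_1)-\psi(-e_1)\big).$$

At present $\Lambda(\psi)$ differs from $(0,0,\sum_j\|v_j\|-L)$ by a rational vector. The available corrections are as follows.

| Function | Value of $\Lambda$ | Allowed coefficient |
|---|---|---|
| Distance to $(\mp2,0)$ | $\pm(1,1,2)$ | nonnegative |
| Distance to $(\mp\frac12,0)$ | $(1,-1,\pm1)$ | nonnegative |
| Sum of the distances to $b_\pm$ | $\frac85(1,-1,0)$ | either sign |

With rational coefficients these corrections generate all of $\mathbb Q^3$. We can therefore arrange that

$$\Lambda(\psi)=\Big(0,\ 0,\ \sum_j\|v_j\|-L\Big).$$

Choose a rational $\lambda>0$ such that the absolute coefficients of $\lambda\psi$ sum to at most $\lambda_0$. Every distance enters $g=g_0-\lambda\psi$ with a negative coefficient, so Lemma 2.1 gives an R-LS instance. Its global minimizers are among $\pm e_1$, and

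$$g(e_1)-g(-e_1)=-\lambda\Big(\sum_j\|v_j\|-L\Big).$$

This proves the first assertion.

Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$. Hence $\sum_j\|v_j\|=L$ is possible only when all the lengths are integers, and that case can be decided directly. In every other case, multiply the sensors and ranges by 2. The sign of the first coordinate of a point within distance 1 of the estimate then decides (EL). ∎

*Example 1:* For $v=(1,1)$, the four sensors are $(7,\pm6)$ and $(1/7,\pm6/7)$. Their distances from $e_1$ are $6\sqrt2$ and $6\sqrt2/7$, and their distances from $-e_1$ are $10$ and $10/7$. The number $\sqrt2$ thus enters the criterion at only one of the two candidate positions.

## V. Conclusion

When the dimension is part of the input, the question of [1] has a negative answer unless P = ∃ℝ. Deciding whether an R-LS value can be improved is then exactly as hard as solving general polynomial systems over the reals, and approaching any local minimizer is NP-hard. In the plane, a polynomial-time method that always locates the estimate would solve the Euclidean sum-of-square-roots problem.

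These results do not exclude efficient methods under a noise model, or efficient approximation of the optimal value in fixed dimension. We have not classified the non-strict question $\min f\le t$, or the corresponding questions for range differences.
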